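# A Short Analysis of Regret Balancing for Bandit and RL Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret balancing strategy of Abbasi-Yadkori, Pacchiano and Phan (2020). Their main theorem says that, given a regret bound for the best of $M$ base algorithms, the strategy loses at most a factor of $M$. We derive the theorem from one inequality that holds on every run, whether or not the given bound is valid. The printed statement omits the cost of one play per base. We restore this term and show that the statement is false without it. The same inequality gives a guarantee when the regret of the best base is unknown. We also give short proofs of the two lower bounds of that paper.

## 1 Introduction

We study a learner that has several bandit or reinforcement learning algorithms at its disposal and can run only one of them in each round. For example, each algorithm might use a different feature map, with only one map describing the rewards correctly. The learner then knows how small the regret of the right algorithm will be, but not which algorithm is right.

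Agarwal et al. (2017) and Pacchiano et al. (2020a) address this problem with an adversarial master algorithm. Abbasi-Yadkori et al. (2020), henceforth APP, introduce regret balancing, which estimates the regret of each base and plays the base with the lowest estimate. Moradipari et al. (2022) apply this strategy to latent bandits. Other work changes the algorithm so that less prior knowledge is needed. Pacchiano et al. (2020b) balance candidate bounds and eliminate bases that violate them, Cutkosky et al. (2020) run UCB over the bases, and Pacchiano et al. (2024) estimate the bounds from data. These analyses need concentration inequalities and are longer. The simplest proof we know of the main theorem of APP, their Theorem 2.1, is the original one.

That proof has three stages. It establishes optimism, compares the played base with an optimistic base, and decomposes the regret at the last time each base is played. In this paper, one inequality replaces the first two stages, and an invariant replaces the last-play times. The inequality says that the excess regret per play of the chosen base, measured against the largest target, is at most that of any base measured against its own target.

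The original proof is already short, so the saving is modest. Our proof condenses it and does not rest on a different principle. The comparison with the optimistic base is due to APP, and their optimism step survives as the sign of one side of our inequality. The invariant is the familiar one from greedy load balancing, as in the balancing lemma of Pacchiano et al. (2020b). The saving is larger for the two lower bounds of APP, where we keep their idea of truncating a base and remove the case analyses.

### 1.1 Problem Definition

There are $M$ base algorithms, indexed by $[M]=\{1,\dots,M\}$. In round $t$, the learner selects a base $i_t$. That base sees the context, takes an action, and is updated with the resulting reward $r_t$. As in the theorem of APP, the expected reward of the optimal action is a constant $\mu_*$, and
$$\mathrm{Regret}_T=\sum_{t=1}^T(\mu_*-r_t).$$

Let $N_{i,t}$, $R_{i,t}$ and $S_{i,t}$ be the number of plays, the total reward and the data of base $i$ before round $t$. Its regret so far is $G_{i,t}=N_{i,t}\mu_*-R_{i,t}$, so that $\mathrm{Regret}_T=\sum_i G_{i,T+1}$.

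The learner is given a function $U$, possibly data-dependent, that is meant to bound the regret of an unknown optimal base $i_*$ with probability $1-\delta$. We call $U_{i,t}=U(\delta,S_{i,t})$ the *target* of base $i$. For a horizon $T$, we write
$$\bar U=\max_{i\in[M],\,t\le T}U_{i,t},\qquad c=\max_{t\le T}\,\max\{\mu_*-r_t,\,0\}$$
for the largest target and the largest one-round regret. If rewards lie in $[0,1]$, then $c\le 1$.

## 2 Regret Balancing

The idea is to view $\bar U$ as a budget given to each base. The strategy never plays a base that is over budget, so a base can overspend by at most one play.

### 2.1 Bandit Model Selection

We first recall the strategy of APP. It divides by $N_{i,t}$, so we begin by playing each base once. In each round $t>M$, it computes
$$b_t=\max_{j\in[M]}\frac{R_{j,t}+U_{j,t}}{N_{j,t}}\tag{1}$$
and plays a base $i$ with the smallest *empirical regret* $N_{i,t}b_t-R_{i,t}$. Ties are broken arbitrarily.

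**Theorem 2.1.** *Suppose that with probability at least $1-\delta$, $G_{i_*,t}\le U_{i_*,t}$ for all $t$. Then with probability at least $1-\delta$, for all $T$,*
$$\mathrm{Regret}_T\le M(\bar U+c).$$

*Proof.* Consider a round $M<t\le T$ and drop the subscript $t$. A base that attains the maximum in (1) has empirical regret equal to its target, so the played base $i$ satisfies $N_ib-R_i\le\bar U$. Substituting $R_j=N_j\mu_*-G_j$ here and in (1) gives
$$\frac{G_i-\bar U}{N_i}\;\le\;\mu_*-b\;=\;\min_{j\in[M]}\frac{G_j-U_j}{N_j}.\tag{2}$$

On the event in the hypothesis, the right side is at most zero, and $\bar U\ge G_{i_*,1}=0$. Thus the regret of each base starts at $0\le\bar U$, changes only when it is at most $\bar U$, and rises by at most $c$ at a time. It therefore never exceeds $\bar U+c$. Summing over the bases completes the proof. ∎

APP print the bound as $M\max_iU(\delta,S_{i,T})$. Theorem 2.1 has the same strategy and the same hypothesis, and its conclusion differs in two respects.

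First, $\bar U$ is a running maximum. It equals $\max_iU(\delta,S_{i,T})$ whenever $U$ does not decrease as data are added. The last inequality of the original proof uses this monotonicity implicitly, while Theorem 2.1 does not need it.

Second, there is the term $Mc$. The original proof equates the final regret of a base with its regret just before its last play, so what it bounds is the regret with those plays left out. Our proof gives the same bound $M\bar U$ for that quantity, because a base is within budget whenever it is selected. For the full regret, the printed bound is false (Section 3.1).

The additive term is small. In the model of APP, mean rewards lie in $[0,1]$ and the noise is $\sigma$-sub-Gaussian. A union bound then gives $c\le1+\sigma\sqrt{2\log(T/\delta')}$ with probability at least $1-\delta'$.

### 2.2 Applications

#### Reinforcement Learning

The proof makes no use of how rewards are generated. Let a round be an episode of length $H$, let $r_t$ be its total reward, and let $\mu_*$ be the optimal value, assumed to be the same in every episode. Theorem 2.1 then applies as it stands, with $c\le H$ when the rewards of individual steps lie in $[0,1]$. This is Theorem 2.3 of APP, with the same correction.

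#### An Unknown Optimal Base Regret

Inequality (2) does not require the target to be valid, so we may use a constant target $U\equiv u>0$. By (1), every empirical regret is then at least $u$, with equality exactly for the bases that attain the maximum. The strategy becomes the index rule
$$i_t\in\arg\max_{i\in[M]}\frac{R_{i,t}+u}{N_{i,t}}.\tag{3}$$

**Corollary 2.2.** *On any run in which some base $i_*$ satisfies $G_{i_*,t}\le d\sqrt{N_{i_*,t}}$ for all $t\le T$, rule (3) has*
$$\mathrm{Regret}_T\le M(u+c)+\frac{d^2T}{4u}.$$

*Proof.* Let $\varepsilon=d^2/(4u)$. Since $d\sqrt n\le u+\varepsilon n$, the right side of (2) is at most $\varepsilon$. Hence $G_i-\varepsilon N_i$ changes only when it is at most $u$. It starts at zero and rises by at most $c$ at a time, so it never exceeds $u+c$. Sum over $i$. ∎

The choice $u=\sqrt{T/M}$ needs no knowledge of $d$ and gives $(1+d^2/4)\sqrt{MT}+Mc$. If $d>0$ is known, the choice $u=(d/2)\sqrt{T/M}$ gives $d\sqrt{MT}+Mc$.

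Up to logarithmic factors, these rates are known for more elaborate algorithms (Agarwal et al., 2017; Pacchiano et al., 2020a; Cutkosky et al., 2020). The last of these papers also bounds the square root by a tangent line. Bonuses proportional to $1/N$ are used by Simchi-Levi et al. (2022) for multi-armed bandits and by Lee and Oh (2025) for tabular reinforcement learning.

## 3 Lower Bounds

All instances in this section are noiseless. The proof of Theorem 2.1 does not depend on this section.

### 3.1 The Additive Term

We show that the term $Mc$ cannot be removed, even for large targets and long horizons.

**Proposition 3.1.** *Let $M\ge2$ and $k\ge1$ be integers, and let $\epsilon\in(0,1)$. There is an instance with rewards in $\{0,1\}$ on which the target $U\equiv k+\epsilon$ is always valid for the optimal base, and regret balancing has $\mathrm{Regret}_T=M(k+1)-1$ for all $T\ge M(k+1)$.*

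*Proof.* Take two arms, with rewards $1$ and $0$. Base 1 pulls the bad arm in its first $k$ plays and the good arm afterwards, so $G_{1,t}\le k$. The other bases always pull the bad arm.

The strategy follows (3) with $u=k+\epsilon$. After $1\le n\le k$ plays, any base has index $u/n\ge1+\epsilon/k$. After $n>k$ plays, base 1 has index $1+\epsilon/n\in(1,1+\epsilon/k)$, and any other base has index $u/n<1$. So every base is played $k+1$ times in the first $M(k+1)$ rounds, and only base 1 is played afterwards. The regret is $k+(M-1)(k+1)$. ∎

For $\epsilon<1-1/M$, this regret exceeds $M\bar U$. It is within $1+M\epsilon$ of the bound in Theorem 2.1.

### 3.2 Regret Balancing

Next, we show that successful model selection forces balancing, which is Theorem 3.1 of APP. Let $M=2$. As in their construction, arms and bases may depend on the horizon, and limits are taken as $T\to\infty$. A strategy may be randomized, and it learns about the bases only by playing them.

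Let $\mathcal B_2$ consist of the bases that incur regret $\Delta\in(0,1]$ in each of their first $n\le T$ plays and none afterwards, where $n\Delta\to\infty$. Let $\mathcal B_1\subseteq\mathcal B_2$ consist of those with $n=T$. For a pair of bases, let $m$ be the smaller of their regrets when run alone. A strategy *model selects* for $\mathcal B_2$ if its expected regret is $O(m)$ for every pair from $\mathcal B_2$. This is possible when $\mu_*$ is known, since playing the base with the smaller $G_{i,t}$ has regret at most $2m+1$.

**Theorem 3.2.** *Suppose that a strategy model selects for $\mathcal B_2$. Run it on $A,B\in\mathcal B_1$, and let $X_A$ and $X_B$ be the regrets incurred on the two bases. With probability tending to one, both lie in $[m/\log m,\ m\log m]$, and hence*
$$|\log(X_A/X_B)|\le2\log\log T=o(\log T).$$

*Proof.* The upper bounds follow from Markov's inequality. For the lower bounds, let $g=m/\log m$ and let $\Delta_A$ be the regret of $A$ per play. Let $A'$ imitate $A$ for $\lfloor g/\Delta_A\rfloor$ plays and act optimally afterwards. For large $T$, its regret when run alone lies in $(g-1,g]$, so $A'\in\mathcal B_2$.

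Run the strategy on $(A,B)$ and on $(A',B)$ with the same random seed. The first run always has regret at least $m$, and the two runs coincide when $X_A\le g$. Since regret is nonnegative here,
$$m\,\Pr(X_A\le g)\le\mathbf E\big[\mathrm{Regret}_T\text{ on }(A',B)\big]=O(g).$$
Thus $\Pr(X_A\le g)=O(1/\log m)\to0$. The same argument applies to $B$. ∎

### 3.3 The Knowledge of the Optimal Base Regret

Theorem 3.2 of APP states that a learner with neither prior knowledge of the optimal base regret nor access to the arms cannot always match that regret. APP prove it by a separate argument. It also follows from the preceding theorem, using their device of hiding the best arm.

**Corollary 3.3.** *For $T\ge16$, consider the two environments with arm rewards $(\tfrac12+\gamma,\tfrac12,0)$, where $\gamma=T^{-1/2}$ or $\gamma=T^{-1/4}$. A strategy that is told nothing about the instance except $T$, and that cannot pull arms directly, does not model select for $\mathcal B_2$ in both.*

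*Proof.* Suppose it does. Let $A$ always pull the second arm and $B$ the third, so that $m=\gamma T$. The observations do not depend on $\gamma$, so the number $N$ of plays of $B$ has the same law in both environments. Also, $N/2\le X_B\le N$. By Theorem 3.2, with probability tending to one, $N\le2\sqrt T\log T$ in the first environment and $N\ge T^{3/4}/\log T$ in the second. These events are disjoint for large $T$, a contradiction. ∎

## Broader Impact

This paper concerns the analysis of an existing algorithm, and we expect no direct effect on society.
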